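\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Coded Computing via Binary Linear Codes of Constant Rate: Order-Optimal Conditioning under Random Stragglers with Fast Encoding and Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear jobs that are split into $k$ tasks and encoded for $n$ workers with i.i.d.\ shifted-exponential run times, at a rate bounded away from $0$ and $1$. Soleymani, Jamali and Mahdavifar showed that random $\pm1$ generator matrices come within $O(\log n/n)$ of the normalized execution time of MDS codes, with condition number $O(n)$. Their codes are unstructured, and the standard encoder and decoder use order $n^2$ operations on tasks. We first prove that for every real linear code, with probability bounded below, the first $k+s$ results form a system with condition number $\Omega(n/(s+1))$. We then construct one random ensemble of $\pm1$ generator matrices that meets this bound for each $s$, up to a constant depending on the rate and the desired confidence. For any fixed $A$, its normalized gap to MDS codes is $O(n^{-A})$ with high probability. Encoding takes $O(n\log^5n)$ additions of tasks. With high probability, decoding takes $O(n\log^6n)$ operations on results, after a factorization that costs $O(n^{3/2}\log^7n)$ scalar operations per straggler pattern. The decoder is direct for $s\le\sqrt n$ and has relative error at most $n^{-A}$ for larger $s$.
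\end{abstract}

\section{Introduction}
Coded computing protects a distributed job against slow workers by handing out redundant linear combinations of its parts \cite{Lee}. Over the real numbers, a code is judged by how long the master waits, how much precision is lost in decoding, and how much work the encoder and decoder do. Maximum distance separable (MDS) codes minimize the wait, but the usual ones are badly conditioned.

Soleymani, Jamali and Mahdavifar \cite{SJM} proposed \emph{binary linear codes}, meaning real codes with a generator matrix in $\{\pm1\}^{k\times n}$. Their main result \cite[Cor.~9, Thm.~11]{SJM} concerns a uniformly random matrix of this kind. Its normalized average execution time exceeds that of an MDS code by $O(\log n/n)$, and its decoding matrix has condition number $O(k/\epsilon)$ with probability $1-O(\epsilon+\log n/n)$. No fast decoder comes with this result. For low complexity they turn to Reed--Muller and polar codes, which they evaluate numerically.

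This leaves two questions. Can any code lose less precision for the same wait? And can a binary code with fast algorithms achieve the guarantees of the random one? We show that the first answer is no, up to a constant factor in the condition number, and that the second is yes.

\subsection{Related Work}
Random matrix theory already sharpens the analysis of the dense ensemble of \cite{SJM}. A $k\times k$ sign matrix is singular with probability $(1/2+o(1))^k$ \cite{Tik}, and in fact $(2+o(1))k^22^{-k}$ \cite{HSW}, so the gap of this ensemble is exponentially small. With $s$ extra results, its condition number is $O(n/(s+1))$ \cite{RV09}. These results do not reduce the coding cost. Polar codes \cite{BP} and rateless codes \cite{Mal} have fast decoders over the reals, but typically need more than $k$ results. The polynomial codes of \cite{FC,RT} need exactly $k$, and their bounds on the condition number are polynomial when the number of stragglers is fixed.

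A lower bound of order $n$ on the condition number is known for square matrices with i.i.d.\ entries \cite{RV08}. Limits for general frames under adversarial erasures appear in \cite{FM}, and \cite{HGMZ} surveys the spectra of frames under random erasures. We know of no earlier bound of order $n/(s+1)$ that applies to every generator matrix.

Our construction borrows several ideas. Nested blocks are used in the erasure codes of Edmonds and Luby \cite{EL}, and to build sparse invertible matrices over finite fields in \cite{HLYZZ}. Stacked signed hashing matrices are used in \cite{KN}, and our decoder is a form of nested dissection \cite{Geo}. In the analysis we follow the trace of an inverse under updates, as in \cite{BSS}, and use the matrix concentration theory of \cite{BBH,BH}. The last rows are treated by the least common denominator method of \cite{RV09}, with a weighted small-ball bound in the spirit of \cite{CJMS}.

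\subsection{Our Contributions}
All results assume a rate bounded away from $0$ and $1$ and the random stragglers of Section~\ref{sec:model}.
\begin{itemize}
\item We prove that, for every real linear code and with probability bounded below, a master that stops by the $(k+s)$-th result faces a condition number $\Omega(n/(s+1))$ (see Theorem~\ref{thm:conv}).
\item For $C\log n\le t\le cn^{1/4}$, we construct a binary ensemble whose condition number is $O(n/(\epsilon(s+1)))$ with probability $1-\epsilon-e^{-ct}$, for each $s$. All but a fraction $e^{-ct}$ of its codes have normalized gap $O(e^{-ct})$ (see Theorem~\ref{thm:main}).
\item We encode these codes with $O(nt^5)$ additions of tasks. With probability $1-e^{-ct}$, we decode them with $O(nt^6)$ operations on results and $O(n^{3/2}t^7)$ scalar operations. The decoder is direct for $s\le t^2\sqrt n$ and has relative error at most $e^{-t}$ otherwise (see Theorem~\ref{thm:fast}).
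\end{itemize}
Taking $t$ to be a large multiple of $\log n$ gives the statements in the abstract.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:limits} proves the converse. Section~\ref{sec:stab} defines the codes and bounds their condition number and execution time. Section~\ref{sec:fast} gives the algorithms, and Section~\ref{sec:concl} concludes. Three probabilistic lemmas are proved in the appendices.

\section{System Model}\label{sec:model}
We use the model of \cite{Lee,SJM}. Worker $i$ receives the combination of the $k$ tasks given by column $i$ of a generator matrix $G\in\R^{k\times n}$. The run times are independent of each other and of $G$, with $\Pr[T_i>u]=e^{-\mu(ku-1)}$ for $u\ge1/k$. For $0\le s\le n-k$, let $S_s$ be the set of the first $k+s$ workers to finish. It is uniform among the sets of that size.

From a set $S$ of workers the master receives $y=G_S^Tx$. Here $G_S$ consists of the columns in $S$, and $x$ lists the $k$ desired results. Tasks and results are usually large arrays, so we count \emph{task operations}: adding or subtracting two such arrays, or multiplying one by a scalar.

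Put $\smin(A)=\lambda_{\min}(AA^T)^{1/2}$ and $\kappa(A)=\|A\|/\smin(A)$, with $\kappa(A)=\infty$ if the rows of $A$ are dependent. As in \cite{SJM}, the precision loss is $\log_{10}\kappa(G_S)$ digits.

The execution time $T$ is the first time at which the received columns have rank $k$, and $T_{\rm avg}$ is its mean for a given $G$. For an MDS code it is the time $T^{\rm MDS}$ of the $k$-th result. Suppose $G$ has rank $k$, and let $p(i)$ be the probability that deleting $i$ random columns lowers the rank. Then \cite[Thm.~2]{SJM} gives
\begin{equation}\label{eq:gap}
n\bigl(T_{\rm avg}-T^{\rm MDS}_{\rm avg}\bigr)=\frac{n}{\mu k}\sum_{i=1}^{n-k}\frac{p(i)}{i}.
\end{equation}

Throughout, $\rho\in(0,1/2)$ is fixed and $\rho n\le k\le(1-\rho)n$. The positive constants $c,C$, and those in $O(\cdot)$ from here on, depend only on $\rho$ and may change between occurrences. We write $A^+$ for the pseudoinverse, $\|A\|_F$ for the Frobenius norm, and $P_E$ for the orthogonal projector onto $E$.

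\section{Fundamental Limits}\label{sec:limits}
In this section we bound the precision attainable by any linear code. The idea is to find many codewords that have disjoint supports within $S_s$ but strongly correlated messages. Their sum is a short codeword with a long message.

\begin{theorem}[Limit on the Precision of Linear Codes]\label{thm:conv}
For every $G\in\R^{k\times n}$ and every $0\le s\le n-k$,
\[
\Pr\Bigl[\min_{0\le s'\le s}\kappa(G_{S_{s'}})\ge\frac{cn}{s+1}\Bigr]\ge c .
\]
\end{theorem}
\begin{proof}
Since $\kappa\ge1$, we may assume that $n$ is large and $s+1\le\rho n/16$. We may also assume $\|G\|=1$. Write $S=S_s$. Adding columns cannot decrease the norm or $\smin$. So it suffices to show that $\|G_{S_0}\|\ge c$ and $\smin(G_S)\le C(s+1)/n$ hold together with probability at least $c$.

Choose a unit vector $u$ with $\|G^Tu\|=1$, and put $w_i=(G^Tu)_i^2$. Let $F$ index the $f=\lceil3200/\rho^2\rceil$ largest weights. The event $F\subset S_0$ has probability at least $(\rho/2)^f$, and we condition on it from now on. The sum $\sum_{i\in S_0}w_i$ then has mean at least $\rho/2$ and variance at most $\sum_{i\notin F}w_i^2\le1/f$. Hence $\|G_{S_0}\|^2\ge\rho/4$ except with probability $1/200$.

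Put $b=2(s+1)$ and $\ell=\lfloor(k-f)/b\rfloor$, so that $\ell\ge\max\{2,cn/b\}$. Choose disjoint $b$-subsets $J_1,\dots,J_\ell$ of $S\setminus F$ uniformly at random. Let $P_i$ project onto the orthogonal complement of the columns in $S\setminus J_i$, and set $Z=\sum_iP_i$. Each $P_i$ has rank at least $b/2$. On the event $\mathcal R$ that $G_S$ has rank $k$, each has rank at most $b$.

The nonzero rows of $G_S^TP_i$ lie in $J_i$, so $\|G_S^TZ\|_F^2=\sum_i\|G_{J_i}^TP_i\|_F^2$. Given $S\setminus J_i$, the set $J_i$ is a uniform $b$-subset of the remaining indices, of which there are at least $\rho n$. Therefore $\E[\|G_{J_i}^TP_i\|_F^2;\mathcal R]\le b^2/(\rho n)$. As $\ell b\le n$, Markov's inequality shows that, except with probability $1/200$,
\begin{equation}\label{eq:short}
\mathbf 1_{\mathcal R}\|G_S^TZ\|_F^2\le200b/\rho .
\end{equation}

We next claim that
\begin{equation}\label{eq:pair}
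\Pr[\mathcal R\text{ fails, or }\tr P_1P_2\ge b/14]\ge1/28 .
\end{equation}
Condition on $U=S\setminus(J_1\cup J_2)$, and let $E$ be the orthogonal complement of its columns. If $\dim E>2b$, then $\mathcal R$ fails. Otherwise, draw eight disjoint $b$-sets uniformly outside $U$. For each such set $J$, the orthogonal complement of the columns in $U\cup J$ lies in $E$ and contains a subspace of dimension $b/2$. Let $Q_1,\dots,Q_8$ project onto these subspaces. Their sum has trace $4b$ and rank at most $2b$, so its squared Frobenius norm is at least $8b$. Thus $\sum_{i\ne j}\tr Q_iQ_j\ge4b$, and one of the $28$ pairs has $\tr Q_iQ_j\ge b/14$. Enlarging the subspaces cannot decrease this trace, and each pair of sets is distributed as $\{J_1,J_2\}$. This proves \eqref{eq:pair}.

The same bound holds for every pair $P_i,P_j$. So with probability at least $1/56$, the event in \eqref{eq:pair} holds for at least a fraction $1/56$ of the pairs. If $\mathcal R$ also holds, then $\|Z\|_F^2\ge\ell(\ell-1)b/784$, because every $\tr P_iP_j$ is nonnegative. Together with \eqref{eq:short}, this gives
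\[
\smin(G_S)^2\le\|G_S^TZ\|_F^2/\|Z\|_F^2\le C/\ell^2 .
\]
If $\mathcal R$ fails, then $\smin(G_S)=0$. Both required bounds therefore hold with conditional probability at least $1/56-1/100$.
\end{proof}

\noindent\textbf{Remark 1.} Waiting for $s$ extra results adds $\frac n{\mu k}\sum_{i=n-k-s+1}^{n-k}1/i$ to the normalized average time. For $1\le s\le(n-k)/2$, this is of order $s/(\mu n)$. The best possible condition number is thus at least of order $1/\mu$ divided by the added delay.

\section{Numerical Stability of Layered Binary Codes}\label{sec:stab}
In this section we construct binary codes that match Theorem~\ref{thm:conv}. Fix an integer $t$ with
\begin{equation}\label{eq:t}
C\log n\le t\le cn^{1/4},\qquad\text{and put }d=t^4,
\end{equation}
where $C$ is sufficiently large and $c$ sufficiently small. An event is \emph{likely} if it has probability at least $1-e^{-ct}$. By \eqref{eq:t}, an intersection of $n^{O(1)}$ likely events is likely.

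\subsection{The Ensemble}
Put $n_j=n/2^j$. The \emph{blocks of depth $j$} are the sets of integers in $((l-1)n_j,ln_j]$, for $1\le l\le2^j$. Each is the union of two blocks of depth $j+1$.

The rows are produced in layers. We index time by the number $a$ of rows still to be produced, starting from $a=k$. While $a>0$, do the following.
\begin{enumerate}
\item Let $j=j(a)$ be the largest integer $j\ge0$ with $2^jdn\le a^2$, or $0$ if there is none. Let $h$ be the largest power of two not exceeding $\max\{1,a/d\}$. Then $r=h/2^j$ is an integer, because $a^2/(dn)\le a/d$.
\item Form an $h\times n$ matrix $W$ in which each block of depth $j$ owns $r$ rows. Independently for each column, choose one of the $r$ rows of its block uniformly, and put a uniform sign there. All other entries are zero.
\item Append $H_hW$ to $G$, where $H_h$ is the Sylvester--Hadamard matrix of order $h$. Append $\sqrt{h/n}\,W$ to an auxiliary matrix $\bar G$. Replace $a$ by $a-h$.
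\end{enumerate}
Each column of $H_hW$ is a column of $H_h$ up to sign, so $G\in\{\pm1\}^{k\times n}$. We denote this ensemble by $\mathcal L(n,k,t)$. We have $G=\sqrt n\,U\bar G$, where $U$ is orthogonal and block diagonal with blocks $H_h/\sqrt h$. In particular, $\kappa(G_S)=\kappa(\bar G_S)$.

Since $h>a/(2d)$, there are $O(d\log n)$ layers. Their depth runs through all values from $L=j(k)$ down to $0$. The procedure visits $a=d$, and the last $d$ rows of $\bar G$ are independent uniform sign vectors divided by $\sqrt n$. Below, $a$ always denotes a visited value.

\subsection{The First $k-d$ Rows}
Call a set $S$ of size $k+s$ \emph{balanced} if $\bigl||S\cap I|-(k+s)/2^j\bigr|\le\sqrt{tn_j}$ for every block $I$ of every depth $j\le L$. By Hoeffding's inequality for sampling without replacement, $S_s$ is likely to be balanced. Fix a balanced $S$.

Let $A_a$ consist of the first $k-a$ rows of $\bar G_S$. Let $P_a$ project onto its kernel, and put
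\[
M_a=A_a^+(A_a^+)^T,\qquad x_a=(a+s)/n,\qquad \tau_I(M)=\frac1{n_j}\sum_{i\in S\cap I}M_{ii},
\]
where $I$ has depth $j$. Note that $\tau_I$ is the average of its values on the two halves of $I$. The matrices $A_a$, $P_a$ and $M_a$ are block diagonal over the blocks of any depth $j\le j(a)$.

If $A_a$ has independent rows, then $n_j\tau_I(P_a)=|S\cap I|-(k-a)/2^j$ for such $j$. For $j=0$ this gives $\tau_I(P_a)=x_a$. For $1\le j\le j(a)$ we have $x_a\ge\sqrt{d/n_j}$. In both cases,
\begin{equation}\label{eq:ker}
|\tau_I(P_a)-x_a|\le x_a/t .
\end{equation}

We will repeatedly append rows $F$ to a matrix $A$ with independent rows and kernel projector $P$. If $\Sigma=FPF^T$ is invertible, the new matrix $A'$ has independent rows, and $A'^+(u,w)=A^+u+PF^T\Sigma^{-1}(w-FA^+u)$. The two terms are orthogonal, so
\begin{equation}\label{eq:update}
\|A'^+(u,w)\|^2=\|A^+u\|^2+\|\Sigma^{-1/2}(w-FA^+u)\|^2 .
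\end{equation}

The next two lemmas, proved in Appendix~\ref{app:conc}, control one layer with high accuracy and many layers with constant accuracy. Both hold conditionally on the layers that form $A_a$.

\begin{lemma}\label{lem:layer}
Let $a\ge d$, and suppose that $A_a$ has independent rows. If $F$ is the next layer of $\bar G_S$, then it is likely that $FP_aF^T\succeq(1-C/t)x_a\,\mathrm{Id}$.
\end{lemma}

\begin{lemma}\label{lem:stack}
Let $a\ge d$, and let $F$ consist of consecutive layers of $\bar G_S$ starting at time $a$, with $\beta n$ rows in total. Let $B$ be a fixed matrix with rows indexed by $S$ and at most $n$ columns. Suppose that $b_-\le\tau_I(BB^T)\le b_+$ for all blocks of depth at most $j(a)$. Put $\bar\sigma=\sqrt{b_+}+\sqrt{a/n}\,\|B\|$ and $\eta=10^{-3}$. Then it is likely that
\[
\sqrt{b_-}-\sqrt\beta\|B\|-\eta\bar\sigma\le\smin(FB)\le\|FB\|\le\sqrt{b_+}+\sqrt\beta\|B\|+\eta\bar\sigma .
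\]
\end{lemma}

Taking $a=k$, $B=\mathrm{Id}$ and $b_+=2$ shows that $\|\bar G_S\|\le3$ is likely. We now bound the pseudoinverse, first in trace and then in operator norm.

\begin{lemma}\label{lem:trace}
It is likely that, for all $a\ge d$, the rows of $A_a$ are independent and $1+\tau_I(M_a)\le C/x_a$ for all blocks $I$ of depth at most $j(a)$.
\end{lemma}
\begin{proof}
Let $\mathcal E_a$ be the event that every layer of $A_a$ satisfies the conclusion of Lemma~\ref{lem:layer}. By induction it implies that the rows are independent, and $\mathcal E_d$ is likely. Let $\phi_a$ be the largest $L^t$ norm of $(1+\tau_I(M_a))\mathbf 1_{\mathcal E_a}$ over the blocks in question. Then $\phi_k=1$.

Consider the step from $a>d$ to $a'=a-h$, and a block $I$ of depth $j=j(a)$. Let $W$ and $M$ be the parts of the new hashing matrix and of $M_a$ on $S\cap I$. Apply \eqref{eq:update} within this block and sum over an orthonormal basis. Since $h/n=r/n_j$, on $\mathcal E_{a'}$ we get
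\[
1+\tau_I(M_{a'})\le(1+\tau_I(M_a))(1+\theta Y),\qquad
\theta=\Bigl(1+\frac Ct\Bigr)\frac h{nx_a},\quad Y=\frac{n_j+\tr WMW^T}{n_j+\tr M}.
\]
Condition on the earlier layers and the support of $W$, and diagonalize $M$. Then $Y$ is a convex combination of $1$ and of squares of Rademacher sums with variance one. The even moments of such sums are at most the Gaussian ones, so
\begin{equation}\label{eq:mgf}
\E e^{\lambda Y}\le(1-2\lambda)^{-1/2}\qquad(0\le\lambda<1/2).
\end{equation}
As $\theta\le2/d$, it follows that $\E(1+\theta Y)^t\le\exp(t\theta(1+2t\theta))$. Also $h/(nx_a)\le\ln(x_a/x_{a'})$. Blocks of smaller depth are covered by Minkowski's inequality, and we obtain $\phi_{a'}\le\phi_a(x_a/x_{a'})^{1+C/t}$.

Since $1/n\le x_a\le x_k\le1$, telescoping gives $\phi_a\le n^{C/t}/x_a\le C/x_a$. Markov's inequality for the $t$-th moment and a union bound finish the proof.
\end{proof}

\begin{lemma}\label{lem:op}
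It is likely that the rows of $A_d$ are independent and
\begin{equation}\label{eq:sparse}
n+\|A_d^+\|_F^2\le\frac{Cn^2}{d+s},\qquad\|A_d^+\|\le\frac{Cn}{d+s}.
\end{equation}
\end{lemma}
\begin{proof}
The first bound is Lemma~\ref{lem:trace} at depth $0$. For the second, group the layers into batches. A batch that starts at time $a$, with $x=x_a$, ends as soon as it has at least $\eta xn$ rows or time $d$ is reached. If it has $\beta n$ rows, then $\beta\le2\eta x$.

Write $F$ for the batch, $\Lambda=\|A_a^+\|^2$ and $\beta^*=\max\{\beta,\eta x\}$. Condition on earlier layers that satisfy Lemma~\ref{lem:trace} at time $a$. Apply Lemma~\ref{lem:stack} with $B=P_a$, using \eqref{eq:ker}, and with $B=A_a^+$. It is likely that
\[
\smin(FP_a)^2\ge0.9x,\qquad\|FA_a^+\|^2\le1.3\beta^*\Lambda+C/x .
\]
By \eqref{eq:update}, the values $\Lambda'$ and $x'=x-\beta$ after the batch satisfy $\Lambda'\le(1+1.5\beta^*/x)\Lambda+C/x^2$. For every batch but the last, $u=\beta/x\ge\eta$, and so
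\[
x'^2\Lambda'\le(1-u)^2(1+1.5u)\,x^2\Lambda+C\le e^{-\eta/2}x^2\Lambda+C .
\]
For the last batch, $x'^2\Lambda'\le2x^2\Lambda+C$. Initially $\Lambda=0$, so $x^2\Lambda$ stays bounded.
\end{proof}

\subsection{The Last $d$ Rows}
When $s$ is small, the kernel shrinks to dimension $O(1)$ and concentration no longer suffices. We use the following lemma, proved in Appendix~\ref{app:small}. It requires nothing of the subspace $K$.

\begin{lemma}\label{lem:smooth}
There are absolute constants $c_0,C_0>0$ such that the following holds for all large $q$. Let $\xi$ be uniform in $\{\pm1\}^N$. Call a subspace of $\R^N$ \emph{smooth} if each of its subspaces $E$ of dimension $b\in\{1,2\}$ satisfies
\[
\E\bigl[1+\langle w,\xi\rangle^2;\ \|P_E\xi\|\le u\bigr]\le C_0u^b\qquad\text{for all }\|w\|\le1,\ u\ge e^{-c_0q}.
\]
If $K\subset\R^N$ has dimension $q$ and $\Xi$ is a uniform $(q-2)\times N$ sign matrix, then $K\cap\ker\Xi$ is smooth with probability at least $1-e^{-c_0q}$.
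\end{lemma}

\begin{theorem}[Order-Optimal Binary Codes]\label{thm:main}
Let $t$ satisfy \eqref{eq:t}, and draw $G$ from $\mathcal L(n,k,t)$. For every $0\le s\le n-k$ and $0<\epsilon<1$,
\begin{equation}\label{eq:main}
\Pr\Bigl[\kappa(G_{S_s})>\frac{Cn}{\epsilon(s+1)}\Bigr]\le\epsilon+e^{-ct},
\end{equation}
and $\Pr[T\ne T^{\rm MDS}]\le e^{-ct}$. These probabilities are over the code and the run times. Moreover, with probability at least $1-e^{-ct}$ over the code,
\[
0\le n\bigl(T_{\rm avg}-T_{\rm avg}^{\rm MDS}\bigr)\le e^{-ct}/\mu .
\]
\end{theorem}
\begin{proof}
Condition on a balanced $S=S_s$ and on a matrix $A_d$ as in Lemma~\ref{lem:op}. Since $\|\bar G_S\|\le3$ is likely, it suffices for \eqref{eq:main} to bound $\Gamma=1/\smin(\bar G_S)$.

Let $g\in\R^k$ be an independent standard Gaussian vector. We expose the last $d$ rows one at a time, each with its coordinate of $g$. For the current matrix $A$, put $Z=n+\|A^+g\|^2$, with $g$ truncated to the rows of $A$. Let $P$ be the kernel projector of $A$ and $m$ its rank. If the next row is $\xi^T/\sqrt n$ and the next coordinate is $g'$, then \eqref{eq:update} gives
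\[
Z'=Z\Bigl(1+\frac YX\Bigr),\qquad X=\|P\xi\|^2,\quad Y=\frac{(\sqrt n\,g'-\langle\xi,A^+g\rangle)^2}{Z}.
\]
We set $Z'=\infty$ if $X=0$. As long as $X>0$, the rank $m$ runs from $d+s$ down to $s+1$. Given the code, the final value $Z_*$ is at least $\Gamma^2g_*^2$ for a standard normal variable $g_*$.

Conditionally on the past, $\E Y=1$ and $Y$ satisfies \eqref{eq:mgf}. Also $\E X=m$ and $\operatorname{Var}X\le2m$, and the Hanson--Wright inequality gives $\Pr[X<m/2]\le2e^{-cm}$. On $X\ge m/2$ we have $1/X\le1/m+2|X-m|/m^2$. By Cauchy--Schwarz, $\E[Y/X;X\ge m/2]\le1/m+Cm^{-3/2}$. Hence, for $0<p\le\max\{1,m/16\}$,
\begin{equation}\label{eq:step}
\E\bigl[(1+Y/X)^p;\ X\ge m/2\bigr]\le1+\frac pm+\frac{Cp}{m^{3/2}}+\frac{Cp^2}{m^2}.
\end{equation}
For $p\le1$ this follows by concavity. Otherwise, use \eqref{eq:mgf} and $e^z\le1+z+z^2e^z$ with $z=pY/X\le2pY/m\le Y/8$.

\emph{A high moment.} Suppose $s\ge16$ and take $p=s/16$. Let $\mathcal G$ be the event that $X\ge m/2$ at every step. It does not depend on $g$, and it fails with probability at most $Ce^{-cs}$. By Gaussian concentration and \eqref{eq:sparse}, the initial $Z$ has $L^p$ norm at most
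\[
n+2\|A_d^+\|_F^2+Cp\|A_d^+\|^2\le Cn^2/(d+s).
\]
The product of the bounds \eqref{eq:step} over $s<m\le d+s$ is at most $(C(d+s)/s)^p$. Thus $\E[Z_*^p;\mathcal G]\le(Cn^2/s)^p$. Since $\E|g_*|^{2p}\ge(cp)^p$, we get $\E[\Gamma^{2p};\mathcal G]\le(Cn/s)^{2p}$. Therefore
\begin{equation}\label{eq:tail1}
\Pr[\Gamma>Cn/(s+1)]\le C_1e^{-c_1s}
\end{equation}
for some constants $c_1,C_1>0$. Enlarging $C_1$ makes this true for all $s\ge0$.

\emph{A low moment.} Let $q=d$ if $s=0$, and $q=d+1$ otherwise. Put $\delta=e^{-c_0q}$. Abort the process, and set $Z=0$, if the current kernel has no smooth subspace of dimension $\min\{m,2\}$. Abort it also if $m\ge2$ and $X<\delta^2$.

Apply Lemma~\ref{lem:smooth} to a $q$-dimensional subspace $K$ of $\ker A_d$, with $\Xi$ formed by the first $q-2$ of the last $d$ sign vectors. The space $K\cap\ker\Xi$ has dimension at least two and lies in the current kernel at every step with $m\ge2$. If $s=0$, it also contains the kernel at the step with $m=1$. So the process is aborted with probability at most $\delta+C_0d\delta^2\le e^{-ct}$.

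At a step with $m\ge2$ and a smooth plane in the kernel, $\Pr[X\le u]\le C_0u$ for $u\ge\delta^2$. Hence $\E[X^{-8/9};X\ge\delta^2]\le C$. H\"older's inequality with exponents $8,4/3,8$ gives
\[
\E\bigl[1+Y^{2/3}X^{-2/3};\ \delta^2\le X<m/2\bigr]\le Ce^{-cm}.
\]
With \eqref{eq:step}, this shows that the step multiplies $\E Z^{2/3}$ by at most $1+2/(3m)+Cm^{-3/2}$. By \eqref{eq:sparse}, after all steps with $m\ge2$ we have
\begin{equation}\label{eq:low}
\E Z^{2/3}\le C\bigl(n^2/(d+s)\bigr)^{2/3}(d+s)^{2/3}=Cn^{4/3}.
\end{equation}

If $s=0$, one step with $m=1$ remains. Averaging over $g'$ and using smoothness gives $\E[1+Y;\sqrt X\le u]\le C(u+\delta)$ for all $u>0$. So for $\lambda>0$,
\[
\Pr[Y\ge\lambda^2X]\le\Pr[\sqrt X\le1/\lambda]+\sum_{i\ge0}\Pr[Y>4^i,\ \sqrt X\le2^{i+1}/\lambda]\le C(1/\lambda+\delta).
\]
Given the past, it follows that $\Pr[Z_*>u^2n^2]\le C(\sqrt Z/(un)+\delta)$. Now use \eqref{eq:low}, Markov's inequality when $s\ge1$, and $\Pr[|g_*|\ge1]\ge1/4$. For all $u>0$ we obtain
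\begin{equation}\label{eq:tail2}
\Pr[\Gamma>un]\le e^{-ct}+\begin{cases}C/u,&s=0,\\ Cu^{-4/3},&s\ge1.\end{cases}
\end{equation}

\emph{Conclusion.} For $s=0$, \eqref{eq:tail2} gives \eqref{eq:main}. For $\epsilon\ge C_1e^{-c_1s}$, so does \eqref{eq:tail1}. In the remaining case $\epsilon(s+1)^4$ is bounded, and we apply \eqref{eq:tail2} with $u=C'/(\epsilon(s+1))$ and $C'$ large.

Letting $\epsilon\to0$ at $s=0$ shows that $G_{S_0}$ is singular with probability at most $e^{-ct}$. When it is nonsingular, $T=T^{\rm MDS}$. By Markov's inequality, $p(n-k)\le e^{-ct/2}$ except with probability $e^{-ct/2}$ over $G$. Such a $G$ has rank $k$, and $p(i)\le p(n-k)$ for $i\le n-k$. Thus \eqref{eq:gap} is at most $(1+\ln n)e^{-ct/2}/(\mu\rho)$, and decreasing $c$ completes the proof.
\end{proof}

\section{Fast Coded Computing Schemes}\label{sec:fast}
In this section we give the algorithms. They are fast because a block of depth $j$ owns only $O(\sqrt{dn_j})$ rows. A dense matrix of that order can be applied in $O(dn_j)$ operations.

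\begin{theorem}[Encoding and Decoding Cost]\label{thm:fast}
Let $t$ satisfy \eqref{eq:t}. Every code in $\mathcal L(n,k,t)$ can be encoded with $O(nt^5)$ additions and subtractions of tasks. For each $0\le s\le n-k$, the following holds with probability at least $1-e^{-ct}$ over $G$ and $S=S_s$. After $O(n^{3/2}t^7)$ scalar operations that depend only on $G$ and $S$, the least-squares solution of $G_S^Tx=y$ can be computed for any $y$ with $O(nt^6)$ task operations. In exact arithmetic, the output is exact if $s\le t^2\sqrt n$ and has relative error at most $e^{-t}$ otherwise.
\end{theorem}
\begin{proof}
\emph{Encoding.} Apply the fast Walsh--Hadamard transform to the tasks of each layer. Then, for each worker, add one signed output from each layer. This takes $O(k\log k+nd\log n)$ additions and subtractions.

For decoding, assume that $S$ is balanced, that $G_S$ has rank $k$, and that the conclusion of Lemma~\ref{lem:trace} holds. These events are likely. It suffices to solve $\bar G_S^Tz=y$ in the least-squares sense, since $x=Uz/\sqrt n$.

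\emph{Factorization.} Put $C_2=100/\rho$, and let $J$ be the least depth with $s/2^J\le C_2\sqrt{dn_J}$. By the definition of $j(a)$,
\begin{equation}\label{eq:rows}
a/2^{j(a)}<\sqrt{2dn_{j(a)}} .
\end{equation}
Taking $a=k$ and using $s\le k/\rho$ shows that $J\le L$. If $s\le t^2\sqrt n$, then $J=0$.

For a block $I$ of depth $j$, with $J\le j\le L$, let $F_I$ consist of the rows of $\bar G_S$ that it owns. Let $N_I\subset\R^{S\cap I}$ be the common kernel of all rows of greater depth. Write $N_I=V_I\oplus K_I$ orthogonally, where $K_I=N_I\cap\ker F_I$. If $j=L$, then $N_I=\R^{S\cap I}$. Otherwise $N_I=K_{I'}\oplus K_{I''}$ for the two halves of $I$. By \eqref{eq:ker} and \eqref{eq:rows}, $\dim N_I=O(\sqrt{dn_j})$.

Working upward from depth $L$, project the rows of $F_I$ onto $N_I$ and compute a QR factorization of their coordinates. This gives an orthogonal change of basis from $N_I$ to $V_I\oplus K_I$. It also gives a triangular matrix representing $P_{V_I}F_I^T$, which is invertible because the rows of $\bar G_S$ are independent.

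A \emph{sweep} applies these changes of basis to a vector, from the bottom up. It yields the coordinates of the vector in every $V_I$ and $K_I$, at cost $\sum_j2^jO(dn_j)=O(dn\log n)$. During the factorization, each row of $F_I$ is projected by one sweep inside $I$. The scalar cost is therefore $\sum_j2^jO((dn_j)^{3/2}\log n)=O(n^{3/2}t^7)$.

\emph{Decoding when $J=0$.} The spaces $V_I$ are mutually orthogonal and span the row space of $\bar G_S$. Moreover, $V_I$ is orthogonal to the rows of $F_{I'}$ unless $I'\supseteq I$. Writing $z_I$ for the unknowns of $F_I$, the normal equations become
\[
P_{V_I}F_I^Tz_I=P_{V_I}\Bigl(y-\sum_{I'\supsetneq I}F_{I'}^Tz_{I'}\Bigr).
\]
For $j=0,\dots,L$, sweep the current residual, solve the triangular systems of depth $j$, and subtract the vectors $F_I^Tz_I$. The matrix $\bar G$ has $O(dn\log n)$ nonzero entries, so the total cost is $O(dn\log^2n)$.

\emph{Decoding when $J>0$.} Let $a\ge d$ be the first time with $j(a)=J-1$, and let $F$ consist of the last $a$ rows of $\bar G_S$. The procedure above, run inside the blocks of depth $J$, applies $(A_a^+)^T$. A sweep and a reverse sweep apply $P_a$. The unknowns belonging to $F$ and to $A_a$ are, respectively,
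\[
z_1=\Sigma^{-1}FP_ay,\qquad z_2=(A_a^+)^T(y-F^Tz_1),\qquad\text{where }\Sigma=FP_aF^T .
\]
By \eqref{eq:rows} and the minimality of $J$, we have $a\le\sqrt2\,s/C_2$. Lemma~\ref{lem:stack} and \eqref{eq:ker} then show that $\|\mathrm{Id}-\Sigma/x_a\|\le1/2$ is likely. So $O(t)$ terms of the Neumann series give $z_1$ with relative error $e^{-2t}$, at cost $O(dn\log n)$ per term. The error in $z_2$ is larger by a factor of at most $\|A_a^+\|\|F\|\le Cn$, by Lemma~\ref{lem:trace} and the likely bound $\|\bar G_S\|\le3$. The relative error in $z$ is thus at most $e^{-t}$, and the total cost is $O(nt^6)$.
\end{proof}

\noindent\textbf{Remark 2.} With $t=\lceil\log^2n\rceil$, the gap is smaller than every power of $1/n$ and the number of task operations is still $n\log^{O(1)}n$. Our bound on the gap does not reach the exponentially small value that \cite{Tik,HSW} give for dense codes.

\section{Conclusions}\label{sec:concl}
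At rates bounded away from $0$ and $1$ and under random stragglers, the best condition number that a real linear code can guarantee with high confidence from $k+s$ results has order $n/(s+1)$. One ensemble of $\pm1$ codes attains this order for every $s$. With high probability it finishes at the same time as an MDS code, and it needs only a nearly linear number of task operations.

The results are asymptotic, and we have not optimized constants or logarithmic factors. As in \cite{SJM}, we measure stability by the condition number; we do not give a floating-point analysis of the decoder. We leave open whether the codes can be made explicit, and whether the scalar factorization can also be done in nearly linear time.

\appendices
\section{Concentration for Layers}\label{app:conc}
\begin{proof}[Proof of Lemma~\ref{lem:layer}]
We use two standard facts about independent signs $\zeta_i,\tilde\zeta_i$ and fixed matrices with at most $n$ rows and columns. Write $\|\cdot\|_{L^t}$ for the $L^t$ norm of the operator norm. Decoupling \cite[Thm.~8.11]{FR} gives
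\[
\Bigl\|\sum_{i\ne l}\zeta_i\zeta_lB_{il}\Bigr\|_{L^t}\le4\Bigl\|\sum_{i,l}\zeta_i\tilde\zeta_lB_{il}\Bigr\|_{L^t}.
\]
For $t\ge\ln2n$, the matrix Khintchine inequality (see \cite{Tro}) gives
\[
\Bigl\|\sum_i\zeta_iB_i\Bigr\|_{L^t}\le C\sqrt t\,\Bigl(\Bigl\|\sum_iB_iB_i^T\Bigr\|+\Bigl\|\sum_iB_i^TB_i\Bigr\|\Bigr)^{1/2}.
\]

It suffices to treat one block $I$ of depth $j(a)$. Let $W$ and $P$ be the parts of the hashing matrix and of $P_a$ on $S\cap I$. By \eqref{eq:ker}, $\omega=\tr P/r=(n/h)\tau_I(P_a)\ge d/2$. Let $\Pi_l$ be the coordinate projector onto the support of row $l$ of $W$. Then $WPW^T=D+O$, where $D$ is diagonal with entries $D_l=\tr P\Pi_l$, and $O$ collects the terms with two distinct signs.

Each $D_l$ is a sum of independent variables in $[0,1]$ and has mean $\omega$. By Chernoff's bound, it is likely that $|D_l-\omega|\le\omega/t$ for all $l$. Condition on such supports, and let $\tilde W$ have the same support as $W$ and fresh signs. The two facts give
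\[
\|O\|_{L^t}\le4\|WP\tilde W^T\|_{L^t}\le C\sqrt t\,\Bigl(\|\tilde WP\|_{L^t}+\bigl\|\max_l\|\tilde WP\Pi_l\|_F\bigr\|_{L^t}\Bigr).
\]
The first term in the parentheses is at most $C\sqrt{t(\|D\|+1)}$, by the matrix Khintchine inequality again. Each $\tilde WP\Pi_l$ is a Rademacher sum in a Hilbert space with second moment $D_l$, so its Frobenius norm has $L^t$ norm at most $C\sqrt{tD_l}$. The maximum over $l$ costs a factor $r^{1/t}\le e$.

Hence $\|O\|_{L^t}\le Ct\sqrt\omega\le C\omega/t$. By Markov's inequality, $WPW^T\succeq(1-C/t)\omega\,\mathrm{Id}$ is likely. Multiply by $h/n$ and use \eqref{eq:ker}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stack}]
We use the following theorem of Brailovskaya and van Handel \cite[Thm.~2.16]{BH}, which builds on \cite{BBH}. Let $X=X_0+\sum_iX_i$ be self-adjoint of order $N$, where $X_0$ is fixed and the $X_i$ are independent and centered, with $\|X_i\|\le R$. Put $\sigma^2=\|\E(X-X_0)^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. Write the Gaussian matrix with the same mean and covariance as $X_0+\sum_ig_iB_i$. Let $X_{\rm free}=X_0\otimes1+\sum_iB_i\otimes\mathsf s_i$, with free standard semicircular elements $\mathsf s_i$. Then for $u\ge0$, with probability at least $1-2Ne^{-u}$, every eigenvalue of $X$ lies within
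\begin{equation}\label{eq:BH}
C\bigl(\sqrt{v\sigma}(\log N)^{3/4}+v\sqrt u+R^{1/3}\sigma^{2/3}u^{2/3}+Ru\bigr)
\end{equation}
of the spectrum of $X_{\rm free}$. Here we have bounded their parameter $\sigma_*$ by $v$.

We may assume $B\ne0$. Let $Y=FB$ and $\Delta=\eta\bar\sigma/2$, and take
\[
X=\begin{pmatrix}\Delta\,\mathrm{Id}&Y\\Y^T&-\Delta\,\mathrm{Id}\end{pmatrix},
\]
with one summand for each pair of a layer and a column in $S$. The matrix $\E YY^T$ is diagonal, with entries of the form $\tau_I(BB^T)$. Also $\E Y^TY=\beta B^TB$ and $\beta\le a/n$. So $\sigma\le\bar\sigma$.

The entries of $F$ are uncorrelated and bounded by $\sqrt{a/(dn)}$. Hence $R,v\le C\bar\sigma/t^2$. If $u$ is a small constant multiple of $t$, then \eqref{eq:BH} is at most $\Delta$.

Let $Y_{\rm free}=\sum_iY_i\otimes\mathsf s_i$ be the upper right block of $X_{\rm free}$. Realize $\mathsf s_i=\mathsf l_i+\mathsf l_i^*$ by creation operators, which satisfy $\mathsf l_i^*\mathsf l_j=\delta_{ij}$. Then $Y_{\rm free}^*=T_1+T_2^*$, where $T_1=\sum_iY_i^T\otimes\mathsf l_i$ and $T_2=\sum_iY_i\otimes\mathsf l_i$. We have $T_1^*T_1=\E YY^T\otimes1$ and $T_2^*T_2=\E Y^TY\otimes1$. So the spectrum of $(Y_{\rm free}Y_{\rm free}^*)^{1/2}$ lies in
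\[
\mathcal I=\bigl[\sqrt{b_-}-\sqrt\beta\|B\|,\ \sqrt{b_+}+\sqrt\beta\|B\|\bigr].
\]

By a Schur complement, the spectrum of $X$ above $-\Delta$ consists of the numbers $\sqrt{\Delta^2+z^2}$, with $z$ in the spectrum of $(YY^T)^{1/2}$. The same holds for the free model. These numbers are at least $\Delta$, so they are not within $\Delta$ of $(-\infty,-\Delta]$. Consequently it is likely that every such $z$ is within $2\Delta$ of $\mathcal I$.
\end{proof}

\section{Anti-Concentration in an Arbitrary Subspace}\label{app:small}
\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
We will choose a small absolute constant $\gamma$, and then $\nu\le\gamma^2$. In this proof $C$ denotes absolute constants that depend on neither. Put $\alpha=\nu\sqrt q$, and assume that $q$ is large enough that $\alpha\ge1$. Following the definition of the least common denominator in \cite{RV09}, call $y$ \emph{resonant} if $\dist(y,\Z^N)<\min\{\gamma\|y\|,\alpha\}$. Call a subspace \emph{$D$-free} if it has no resonant vector of norm less than $D$.

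\emph{Step 1: free subspaces are smooth.} For $y\in\R^N$, put $\Sigma=\sum_i\sin^2\pi y_i\ge4\dist(y,\Z^N)^2$. Expand $\langle w,\xi\rangle^2$ and use $|\cos z|\le e^{-(\sin^2z)/2}$ and Cauchy--Schwarz. This gives
\[
\bigl|\E(1+\langle w,\xi\rangle^2)e^{\mathrm i\pi\langle y,\xi\rangle}\bigr|\le(2+e\Sigma)e^{-\Sigma/2}\le Ce^{-\dist(y,\Z^N)^2}.
\]
Let $E$ be $D$-free of dimension $b\le2$, and let $u\ge\alpha/D$. Average the last bound over $y=g/(\pi u)$, with $g$ standard Gaussian in $E$. The event $\|y\|\ge D$ has probability at most $e^{-\alpha^2}$, and outside it $y$ is not resonant. Hence
\begin{equation}\label{eq:fourier}
\E\bigl[(1+\langle w,\xi\rangle^2)e^{-\|P_E\xi\|^2/(2u^2)}\bigr]\le C\bigl((u/\gamma)^b+e^{-\alpha^2}\bigr).
\end{equation}
For $D=e^{\alpha^2}$, this applies to all $u\ge e^{-\alpha^2/2}$, and the right side is then at most $C\gamma^{-2}u^b$. It remains to show that $K\cap\ker\Xi$ is $e^{\alpha^2}$-free, except with probability exponentially small in $q$.

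\emph{Step 2: short resonant vectors.} Put $D_0=\gamma^2\sqrt q$. Let $\mathcal T$ be the set of unit vectors $y/\|y\|$ with $y\in K$ resonant and $\|y\|<D_0$. The integer vector nearest to such a $y$ has norm at most $2D_0$. So its support $J$ satisfies $|J|\le4\gamma^4q$, and $\|y_{J^c}\|\le\gamma\|y\|$.

Let $g$ be standard Gaussian in $K$, and put $p_i=(P_K)_{ii}\le1$. Then $\sum_ip_i=q$ and $\E\|g\|_4^4=3\sum_ip_i^2\le3q$. The Gaussian width of $\mathcal T$ is therefore
\[
\E\sup_{z\in\mathcal T}\langle g,z\rangle\le(4\gamma^4q)^{1/4}\E\|g\|_4+\gamma\E\|g\|\le3\gamma\sqrt q .
\]
The escape theorem \cite[Thm.~9.4.7]{Ver} states that the kernel of a uniform sign matrix with $m$ rows misses a set of unit vectors with probability at least $1-2e^{-cm}$, provided $m$ is at least $C$ times its squared width. Fix $\gamma$ small enough for this to apply. Then $K\cap\ker\Xi$ is $D_0$-free except with probability $2e^{-cq}$.

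\emph{Step 3: a net at each larger scale.} For $D=2^iD_0<e^{\alpha^2}$ with $i\ge0$, let $\mathcal T_D$ consist of the resonant $y\in K$ with $\|y\|<2D$ whose span is $D$-free. These vectors have norm at least $D$. A subspace of $K$ that is $D_0$-free but not $e^{\alpha^2}$-free meets some $\mathcal T_D$.

Let $\mathcal N$ be a maximal $\alpha$-separated subset of $\mathcal T_D$. The open balls of radius $\alpha/2$ in $K$ around its points are disjoint, and each contains an open cube of volume $\nu^q$. They lie in
\[
\Omega=\{y\in K:\ \|y\|\le3D,\ \dist(y,\Z^N)\le2\alpha\}.
\]
For $p_i>0$, write $y_i=\sqrt{p_i}\langle v_i,y\rangle$ on $K$, with unit vectors $v_i\in K$. Then $\sum_ip_iv_iv_i^T=P_K$. Under this condition, Ball's form of the Brascamp--Lieb inequality \cite{Ball} states that
\[
\int_K\prod_if_i(\langle v_i,y\rangle)^{p_i}\,dy\le\prod_i\Bigl(\int_\R f_i\Bigr)^{p_i}
\]
for nonnegative integrable $f_i$. Take $f_i(z)=\exp(-\nu^{-2}\dist(z,p_i^{-1/2}\Z)^2-qz^2/D^2)$. The integrand on the left equals $\exp(-\nu^{-2}\dist(y,\Z^N)^2-q\|y\|^2/D^2)$, which is at least $e^{-13q}$ on $\Omega$. Since $p_i^{-1/2}\ge1$, splitting $\R$ according to the nearest lattice point gives
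\[
\int_\R f_i\le\nu\sqrt\pi\sum_{l\in\Z}e^{-ql^2/(4D^2)}\le C\nu D/D_0 .
\]
Comparing volumes yields $|\mathcal N|\le(CD/D_0)^q$.

\emph{Step 4: the union bound.} The restriction of $\Xi$ to $K$ has independent isotropic subgaussian rows. So its norm is at most $C_3\sqrt q$, for an absolute $C_3\ge1$, except with probability $2e^{-q}$ \cite[Thm.~4.6.1]{Ver}. Suppose this bound holds and $\ker\Xi$ meets $\mathcal T_D$. Then some $y\in\mathcal N$ has $\|\Xi y\|\le u\sqrt q\,\|y\|$, where $u=C_3\alpha/D\ge e^{-\alpha^2}$.

For a fixed $y$, apply \eqref{eq:fourier} to each row, with $E$ the span of $y$. By Markov's inequality, this event has probability at most $e^{q/2}(Cu/\gamma)^{q-2}$. Summing over $\mathcal N$ gives at most
\[
(CD/D_0)^2\,(C\nu/\gamma^3)^{q-2}.
\]
Choose $\nu$ so that $C\nu/\gamma^3\le e^{-4}$. There are $O(q)$ scales and $D\le e^q$, so the total is at most $e^{-q}$ for large $q$. The lemma follows with $c_0\le\nu^2/2$ sufficiently small.
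\end{proof}

\end{document}
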